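\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\cS{{\cal S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Optimal Bounds on Fidelity\\
and Relative Entropy under Unital Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_1,\rho_2$ be $n\times n$ density matrices, and let $\sigma$ range over
the images of $\rho_2$ under unital channels, or under mixed unitary channels.
Li, Pelejo and Wang gave an algorithm for the maxima of
$\tr\rho_1^p\sigma^q$ and $\tr|\rho_1^p\sigma^q|$, where $p,q>0$ and $p+q=1$,
and of $\tr\rho_1\log\sigma$. It yields the largest fidelity and the smallest
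relative entropy. We give a short, self-contained proof of their theorem.
The objective is bounded by a linear function of the diagonal entries of $\sigma$,
and one summation by parts shows that the output of the algorithm is optimal.
No reduction to commuting states is needed, singular states are covered,
and the same inequality identifies all the optimal states.
\end{abstract}

\section{Introduction}

When the available operations cannot turn a quantum state $\rho_2$ into a target
$\rho_1$, it is natural to ask how close to the target they can bring it.
Two standard ways to compare $\rho_1$ with an output state $\sigma$ are the
fidelity and the relative entropy,
\begin{equation}
F(\rho_1,\sigma)=\tr|\rho_1^{1/2}\sigma^{1/2}|
\quad\hbox{ and }\quad
S(\rho_1\|\sigma)=\tr\rho_1\log\rho_1-\tr\rho_1\log\sigma,
\end{equation}
where $|X|=(X^\dagger X)^{1/2}$. We are concerned with the following question.

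\begin{problem}\label{prob}
Given two states $\rho_1,\rho_2$, find the largest value of $F(\rho_1,\Phi(\rho_2))$
and the smallest value of $S(\rho_1\|\Phi(\rho_2))$ over all unital channels $\Phi$,
and describe the outputs $\Phi(\rho_2)$ that achieve them.
\end{problem}

The corresponding question for unitary channels was answered by Zhang and Fei
\cite{zf}. Li, Pereira and Plosker \cite{lpp} found the smallest fidelity under
mixed unitary channels and pointed out that the largest is harder to obtain.
The optimal values in Problem \ref{prob} were then determined by Li, Pelejo and Wang
\cite[Theorem 3.3]{lpw}. Our aim is a simpler proof of their theorem.

We write $\mathcal{M}_n$ for the $n\times n$ complex matrices,
$\mathcal{D}_n$ for the density matrices among them, and $e_1,\dots,e_n$ for the
standard basis of $\mathbf{C}^n$. A channel is a completely positive, trace preserving
linear map $\Phi:\mathcal{M}_n\to\mathcal{M}_n$. It is unital if it fixes $I_n$,
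and mixed unitary if it is a convex combination of maps $X\mapsto UXU^\dagger$
with $U$ unitary. Every mixed unitary channel is unital.
For $x,y\in\mathbf{R}^m$, the majorization $x\prec y$ means that the two vectors have
the same sum and that, for each $k$, the $k$ largest entries of $x$ add up to at most
the $k$ largest entries of $y$. Logarithms are natural, $\log0=-\infty$, and
$0\cdot(-\infty)=0$.

Section 2 states the theorem and compares the present argument with earlier ones.
Section 3 contains the proof, and Section 4 some closing comments.

\section{Fidelity, relative entropy, and related functions}

The optimal value and the sufficiency of condition (\ref{opt}) below are the content
of \cite[Theorem 3.3]{lpw}. The necessity of (\ref{opt}) comes out of our proof at no
extra cost, so we include it.

\begin{theorem}\label{main}
Let $D$ be one of the following functions on $\mathcal{D}_n\times\mathcal{D}_n$.
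\begin{itemize}
\item[{\rm (a)}] $D(\rho,\sigma)=\tr f(\rho)g(\sigma)$ or
$D(\rho,\sigma)=\tr|f(\rho)g(\sigma)|$, with $f(x)=x^p$, $g(x)=x^q$,
$p,q>0$ and $p+q=1$.
\item[{\rm (b)}] $D(\rho,\sigma)=\tr f(\rho)g(\sigma)$, with $f(x)=x$ and $g(x)=\log x$.
\end{itemize}
Let $\cS$ consist of all unital channels, or of all mixed unitary channels, on
$\mathcal{M}_n$. Let $\rho_1,\rho_2\in\mathcal{D}_n$ have eigenvalues
$a_1\ge\cdots\ge a_n$ and $b_1\ge\cdots\ge b_n$, and let $r$ be the rank of $\rho_1$.
Then
\begin{equation}\label{value}
\max_{\Phi\in\cS}D(\rho_1,\Phi(\rho_2))=\sum_{j=1}^n f(a_j)g(d_j),
\end{equation}
where $d_1\ge\cdots\ge d_n$ are computed as follows.

\medskip\noindent
Step 0. Put $d_j=b_j$ for $r<j\le n$, and put $s=0$.

\smallskip\noindent
Step 1. Find the largest $k$ with $s<k\le r$ for which
\begin{equation}\label{test}
\frac{(a_{s+1},\dots,a_k)}{a_{s+1}+\cdots+a_k}\prec
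\frac{(b_{s+1},\dots,b_k)}{b_{s+1}+\cdots+b_k}.
\end{equation}

\noindent
Step 2. Put $t=(b_{s+1}+\cdots+b_k)/(a_{s+1}+\cdots+a_k)$ and $d_j=ta_j$ for $s<j\le k$.
If $k<r$, replace $s$ by $k$ and return to Step 1.

\medskip\noindent
If $v_1,\dots,v_n$ is an orthonormal basis with $\rho_1v_j=a_jv_j$, then
$\Phi\in\cS$ attains the maximum if and only if
\begin{equation}\label{opt}
\Phi(\rho_2)v_j=d_jv_j\qquad\hbox{for }j=1,\dots,r.
\end{equation}
\end{theorem}

Taking $p=q=1/2$ in (a) gives the largest fidelity, and (b) gives the smallest
relative entropy. By (\ref{opt}), the optimal output is unique when $\rho_1$ is
invertible.

The earlier proofs that we know have two stages. They first reduce the problem to
commuting states, by optimizing over a unitary orbit, and then solve a nonlinear
problem on the set $\{x: x\prec b\}$, where $b=(b_1,\dots,b_n)$.
In \cite{lpw} the first stage uses trace inequalities and log majorization of
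singular values. The second stage starts from an unknown maximizer, recovers its
shape through a series of perturbations, and treats singular $\rho_1$ separately.
Recently Meroi, Massri, Losada, Bellomo and Bosyk \cite{mmlbb} obtained the same
vector $d=(d_1,\dots,d_n)$ within a considerably more general theorem.
According to the outline of their proof, they quote the unitary orbit results for
the first stage, and carry out the second with taut strings and $d$-majorization.
The taut string solution of such scalar problems goes back to Veinott \cite{v};
see \cite{as} for a survey, and \cite{ps} for a treatment by Karush--Kuhn--Tucker
conditions. The same two stages appear in the work of Vidal, Jonathan and Nielsen
\cite{vjn}, who maximized the fidelity under the opposite constraint $x\succ b$ by a
similar block construction.

The proof below does without both stages. It takes the numbers $f(a_j)g'(d_j)$ as
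weights and tests them directly against the diagonal entries of an arbitrary output
$\Phi(\rho_2)$. The eigenvalues of that output are never ordered or compared with $b$,
and no theorem on constrained optimization is used.

The individual devices are not new. A tangent line followed by summation by parts is
the classical way to prove majorization inequalities for convex functions, as in
Fuchs \cite{fuchs} (see also \cite{moa}), and applying a tangent line to a matrix is the
idea behind Klein's inequality. The comparison of ratios in Lemma \ref{alg} parallels
\cite[(26)--(29)]{vjn}. Lemma \ref{mat}(a) is a form of the majorization results of
Ky Fan and Uhlmann, and Lemma \ref{mat}(b) is an additive version of the
Cauchy--Schwarz step in \cite[Lemma 1]{vjn}. What we contribute is the short route
through them. The next example shows the whole mechanism.

\begin{example}
Let $\rho_1=\frac1{20}\diag(10,6,2,2)$ and $\rho_2=\frac1{20}\diag(9,5,4,2)$.
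The first pass gives $k=2$ and $t=7/8$, and the second gives $k=4$ and $t=3/2$.
Thus $d=\frac1{80}(35,21,12,12)$. In case {\rm (b)} the weights are
$(8/7,8/7,2/3,2/3)$, and inequality {\rm (\ref{chain})} below reads
\[
\tr\rho_1\log\sigma-\sum_{j=1}^4a_j\log d_j
\le\Big(\frac87-\frac23\Big)\Big(\sigma_{11}+\sigma_{22}-\frac{7}{10}\Big).
\]
A unital channel cannot raise $\sigma_{11}+\sigma_{22}$ above $b_1+b_2=7/10$.
The smallest relative entropy is $\frac45\log\frac87+\frac15\log\frac23$.
\end{example}

\section{Proof of Theorem \ref{main}}

We begin with what the algorithm produces. Call the set $\{s+1,\dots,k\}$ handled in
one pass a \emph{block}. For $j\le r$ put $t_j=d_j/a_j$, which is the number $t$ of the
block containing $j$.

\begin{lemma}\label{alg}
The algorithm is well defined, and $0<t_1\le\cdots\le t_r$. The vectors $d$ and $b$ have
the same sum over each block. Moreover, $d_1\ge\cdots\ge d_n$ and $d\prec b$.
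\end{lemma}

\noindent{\it Proof.}
Consider a pass that starts with $b_{s+1}>0$, as the first one does. For $s<m\le r$ put
$A_m=a_{s+1}+\cdots+a_m$ and $B_m=b_{s+1}+\cdots+b_m$. Since the $a_j$ and the $b_j$ are in
descending order, (\ref{test}) says that $B_k/A_k\le B_m/A_m$ for $s<m\le k$. Hence
$t=\min_{s<m\le r} B_m/A_m>0$, and $k$ is the last index attaining this minimum.
Subtracting $B_k=tA_k$ from $B_m>tA_m$ gives
\[
b_{k+1}+\cdots+b_m>t\,(a_{k+1}+\cdots+a_m)\qquad\hbox{for }k<m\le r.
\]
So the next pass, if there is one, starts with $b_{k+1}>0$ and has a larger $t$.

Multiplying (\ref{test}) by $B_k$ gives $(d_{s+1},\dots,d_k)\prec(b_{s+1},\dots,b_k)$,
with both sides in descending order. In particular, the sums agree,
$d_{s+1}\le b_{s+1}$, and $d_k\ge b_k$. As $d_j=b_j$ for $j>r$, we get
$d_k\ge b_k\ge b_{k+1}\ge d_{k+1}$ whenever a block ends at $k<n$. Thus $d$ is in
descending order, and adding the partial sums block by block shows that $d\prec b$.
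\qed

\begin{lemma}\label{mat}
\begin{itemize}
\item[{\rm (a)}] If $\Phi$ is a unital channel and $\sigma=\Phi(\rho_2)$, then
$\sigma_{11}+\cdots+\sigma_{kk}\le b_1+\cdots+b_k$ for $k=1,\dots,n$.
\item[{\rm (b)}] If $A,B\in\mathcal{M}_n$ are positive semidefinite, then
$2\tr|AB|\le\tr AB+\tr AU^\dagger BU$ for some unitary $U$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
(a) Let $R$ be the positive part of $\rho_2-b_kI_n$. From $\rho_2\le b_kI_n+R$ we get
$\sigma\le b_kI_n+\Phi(R)$, where $\Phi(R)\ge0$. So the first $k$ diagonal entries of
$\sigma$ add up to at most $kb_k+\tr\Phi(R)=kb_k+\tr R=b_1+\cdots+b_k$.

(b) By the polar decomposition, $\tr|AB|=\tr ABU$ for some unitary $U$. Then
\[
0\le\tr A(I_n-U)^\dagger B(I_n-U)=\tr AB+\tr AU^\dagger BU-2\tr|AB|.
\]
This is the stated inequality.
\qed

\noindent{\bf Proof of Theorem \ref{main}.}
A unitary change of basis affects neither $D$ nor $\cS$, so we take $v_j=e_j$ and
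$\rho_1=\diag(a_1,\dots,a_n)$. Since $f(0)=0$, the right side of (\ref{value}) is
$M=\sum_{j\le r}f(a_j)g(d_j)$. Let $\Phi$ be any unital channel and $\sigma=\Phi(\rho_2)$.

\medskip\noindent
{\it The bound for $\tr f(\rho_1)g(\sigma)$.}
For $j\le r$ we have $d_j=t_ja_j>0$, and we set
\[
w_j=f(a_j)g'(d_j)=
\begin{cases} q\,t_j^{-p}&\hbox{in case (a)},\\ t_j^{-1}&\hbox{in case (b)}.\end{cases}
\]
Put $w_{r+1}=0$. By Lemma \ref{alg}, $w_1\ge\cdots\ge w_{r+1}$. Also, $w_j$ is constant on
each block, so $\sum_{j\le r}w_jd_j=\sum_{j\le r}w_jb_j$. Because $g$ is strictly concave,
\begin{equation}\label{tan}
f(a_j)g(x)\le f(a_j)g(d_j)+w_j(x-d_j)\qquad\hbox{for }0\le x\le1,
\end{equation}
with equality only at $x=d_j$.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\sigma$, with eigenvalues
$x_1,\dots,x_n$, and put $c_{ji}=|e_j^\dagger u_i|^2$. Then
\[
\sum_ic_{ji}=1,\qquad\sum_ic_{ji}x_i=\sigma_{jj},\qquad
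\tr f(\rho_1)g(\sigma)=\sum_{j\le r}\sum_ic_{ji}f(a_j)g(x_i).
\]
Apply (\ref{tan}) to each term of the double sum, and then sum by parts:
\begin{equation}\label{chain}
\begin{aligned}
\tr f(\rho_1)g(\sigma)-M
&\le\sum_{j=1}^rw_j(\sigma_{jj}-d_j)=\sum_{j=1}^rw_j(\sigma_{jj}-b_j)\\
&=\sum_{k=1}^r(w_k-w_{k+1})\sum_{j=1}^k(\sigma_{jj}-b_j)\le0.
\end{aligned}
\end{equation}
The last step is Lemma \ref{mat}(a). If $\tr f(\rho_1)g(\sigma)=M$, then (\ref{tan}) is an
equality at $x=x_i$ whenever $j\le r$ and $c_{ji}>0$. Thus $e_j$ is a combination of
eigenvectors with eigenvalue $d_j$, and (\ref{opt}) holds.

\medskip\noindent
{\it The bound for $\tr|f(\rho_1)g(\sigma)|$ in case {\rm (a)}.}
By Lemma \ref{mat}(b), there is a unitary $U$ with
\[
2\tr|f(\rho_1)g(\sigma)|\le\tr f(\rho_1)g(\sigma)+\tr f(\rho_1)g(U^\dagger\sigma U).
\]
The map $X\mapsto U^\dagger\Phi(X)U$ is also a unital channel, so both terms on the right
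are at most $M$ by (\ref{chain}). Hence $\tr|f(\rho_1)g(\sigma)|\le M$. Equality forces
$\tr f(\rho_1)g(\sigma)=M$, and therefore (\ref{opt}).

\medskip\noindent
{\it Attainment.}
If (\ref{opt}) holds, then $\sigma$ is block diagonal with leading block
$\diag(d_1,\dots,d_r)$, and $D(\rho_1,\sigma)=M$ for each of the three functions.
It remains to reach such a state. By Rado's theorem \cite{rado}, a vector majorized by
$b$ is a convex combination of permutations of $b$. So Lemma \ref{alg} gives
$d=\sum_i\mu_iP_ib$, with permutation matrices $P_i$ and weights $\mu_i\ge0$ adding up to $1$.
Choose a unitary $W$ with $W\rho_2W^\dagger=\diag(b)$. The mixed unitary channel
$X\mapsto\sum_i\mu_i(P_iW)X(P_iW)^\dagger$ belongs to $\cS$ and sends $\rho_2$ to $\diag(d)$.
\qed

Rado's theorem is the only result on majorization quoted above, and its usual proof is
the same summation by parts. Indeed, if $d\prec b$ were outside the convex hull of the
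permutations of $b$, some $z\in\mathbf{R}^n$ would satisfy $z\cdot d>z\cdot Pb$ for every
permutation matrix $P$. Let the permutation matrix $Q$ put $z$ in descending order.
The partial sums of $Qd-b$ are nonpositive and its total is zero, so summation by parts
gives $Qz\cdot(Qd-b)\le0$. This says $z\cdot d\le z\cdot Q^{-1}b$, a contradiction.

\section{Concluding remarks and further research}

The proof shows why one algorithm serves all the functions in Theorem \ref{main}.
The functions $f$ and $g$ enter (\ref{chain}) through the weights $f(a_j)g'(d_j)$,
and in each case these are a positive decreasing function of $d_j/a_j$.
The algorithm makes this ratio increase from block to block, so the weights drop only
at indices where the partial sums of $d$ have already reached those of $b$.

Complete positivity was not used. Theorem \ref{main} therefore remains true when $\cS$ is
the set of all positive, unital, trace preserving linear maps on $\mathcal{M}_n$.

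Unitality was needed in Lemma \ref{mat}(a), and to keep the class of channels closed
under unitary conjugation. Both points change for channels that fix a given state other
than $I_n/n$. It would be interesting to know for which pairs $\rho_1,\rho_2$ an
explicit linear bound like (\ref{chain}) is still sharp in that setting.

\begin{thebibliography}{99}

\bibitem{as} P. T. Akhil and R. Sundaresan, A survey of algorithms for separable convex
optimization with linear ascending constraints, arXiv:1608.08000.

\bibitem{fuchs} L. Fuchs, A new proof of an inequality of Hardy--Littlewood--P\'olya,
Mat. Tidsskr. B (1947), 53--54.

\bibitem{lpw} C.-K. Li, D. C. Pelejo and K.-Z. Wang, Optimal bounds on functions of quantum
states under quantum channels, Quantum Inf. Comput. 16 (2016), 845; arXiv:1601.06727.

\bibitem{lpp} J. Li, R. Pereira and S. Plosker, Some geometric interpretations of quantum
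fidelity, arXiv:1503.00304.

\bibitem{moa} A. W. Marshall, I. Olkin and B. C. Arnold, Inequalities: Theory of
Majorization and Its Applications, 2nd ed., Springer, 2011.

\bibitem{mmlbb} F. Meroi, C. Massri, M. Losada, G. Bellomo and G. M. Bosyk, Optimal
approximate quantum conversion from a taut-string principle in majorization-based resource
theories, arXiv:2610.28015.

\bibitem{ps} A. Padakandla and R. Sundaresan, Separable convex optimization problems with
linear ascending constraints, arXiv:0707.2265.

\bibitem{rado} R. Rado, An inequality, J. London Math. Soc. 27 (1952), 1--6.

\bibitem{v} A. F. Veinott, Jr., Least $d$-majorized network flows with inventory and
statistical applications, Management Sci. 17 (1971), 547--567.

\bibitem{vjn} G. Vidal, D. Jonathan and M. A. Nielsen, Approximate transformations and
robust manipulation of bipartite pure state entanglement, Phys. Rev. A 62 (2000), 012304;
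arXiv:quant-ph/9910099.

\bibitem{zf} L. Zhang and S.-M. Fei, Quantum fidelity and relative entropy between unitary
orbits, J. Phys. A: Math. Theor. 47 (2014), 055301.

\end{thebibliography}

\end{document}
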